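\documentclass[a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\e}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\minmax}{\textsc{MinMax}}
\newcommand{\maxmin}{\textsc{MaxMin}}

\title{Near-Optimal Learning-Augmented Online Allocation\\ of Indivisible Items}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online allocation, items arrive one at a time and are handed to $m$ agents, and the outcome is judged by a function of the agents' total costs or utilities. Makespan, $\ell_p$-norms, the Santa Claus objective and Nash welfare are the standard examples. Cohen and Panigrahi (ICALP 2023) proved that, for \emph{divisible} items, one learned parameter per agent gives a competitive ratio of $1\pm\e$ for every monotone homogeneous objective. Online rounding does not carry this guarantee over to indivisible items: already for makespan, it loses a super-constant factor.

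We remove the divisibility assumption. For every monotone homogeneous objective, a deterministic online algorithm allocates \emph{indivisible} items of arbitrary sizes within a factor $1\pm\e$ of the integral optimum. It uses one parameter per agent, with $O(\log\frac1\e\cdot\log\frac m\e)$ bits of precision. For all maximization objectives and all monotone norms, these bits are the entire prediction, whatever the number of items and the range of their weights. For makespan and Santa Claus, we prove that this number of bits is optimal up to a constant factor when $\e\ge m^{-O(1)}$, and up to a factor $O(\log\log\frac1\e)$ in general. The bounds concern information; our algorithms do not run in polynomial time.
\end{abstract}

\section{Introduction}

Many problems in scheduling and fair division have the following form. Items arrive online, each item has a weight for each of $m$ agents, and it must be given away on arrival. The \emph{load} of an agent is the total weight that it receives. If weights are costs, one minimizes the largest load (\minmax, or makespan) or another norm of the loads. If weights are utilities, one maximizes the smallest load (\maxmin, or Santa Claus) or the geometric mean of the loads (Nash welfare). With no information about the future, the competitive ratio is $\Omega(\log m)$ for makespan~\cite{ANR95} and $\Omega(m)$ for Nash welfare~\cite{BGGJ22}, even when items can be split.

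\smallskip\noindent{\bf Learned Parameters and Indivisible Items.}
Cohen and Panigrahi~\cite{CP23} showed that very little information is needed to overcome these bounds. They call an objective $f$ \emph{well-behaved} if it has two properties:
\begin{itemize}
\item \emph{Monotonicity:} $f(\ell)\le f(\ell')$ whenever $\ell\le\ell'$ in every coordinate.
\item \emph{Homogeneity:} $f(c\ell)=c f(\ell)$ for all $c>0$.
\end{itemize}
Their main theorem gives a ratio of $1\pm\e$ for every such objective, from one learned parameter per agent. Their algorithm splits every item among the agents. Jobs and goods often cannot be split, and the loss in rounding a fractional allocation online is not bounded by any constant~\cite{LLMV20}. We ask whether the theorem itself needs divisibility, and we show that it does not.

\subsection{Our Results}

\begin{theorem}[Informal]\label{thm:informal}
For every $\e\in(0,\frac12]$ and every well-behaved objective, indivisible items can be allocated online and deterministically with competitive ratio $1+\e$ (minimization) or $1-\e$ (maximization), given one parameter per agent with $O(\log\frac1\e\cdot\log\frac m\e)$ bits of precision.
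\end{theorem}

The benchmark is the best integral allocation, and items need not be small. The statement for divisible items follows by cutting each item into equal pieces. The theorem also extends to items that offer a choice among vectors of loads. If each choice affects at most $r$ agents, the precision is $O(r\log\frac r\e\cdot\log\frac m\e)$. This covers vector scheduling and unsplittable routing.

\smallskip\noindent{\bf Comparison to Prior Work.}
Learned weights for load balancing were introduced by Lattanzi {\em et al.}~\cite{LLMV20} and extended to unrelated machines by Li and Xian~\cite{LX21}. Both papers obtain integral schedules by online rounding. The ratios in~\cite{LX21} are $O(\log m/\log\log m)$ deterministically and $O(\log\log m/\log\log\log m)$ with randomization, which match the lower bounds for rounding in~\cite{LLMV20}. After~\cite{CP23}, Cohen and Panigrahi~\cite{CP25} used convex duality to treat vector-valued choices with one weight per agent. We know of no result in this line that gives a ratio of $1\pm\e$ for indivisible items of arbitrary sizes.

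Such ratios are known in the advice model, with much more information. For $n$ items and a constant number $m$ of unrelated machines, Boyar {\em et al.}~\cite{BFKM16} use $O((\log n)^{m+1}/\e^m)$ bits, for classes of minimization and maximization objectives. For makespan on identical machines, Albers and Hellwig~\cite{AH13} use $O(\frac1\e\log\frac1\e\log\frac m\e)$ bits in total. Our total is nearly linear in $m$, polylogarithmic in $1/\e$, and independent of $n$. It improves exponentially on the dependence on $\e$ in both results, even for two identical machines.

\smallskip\noindent{\bf Predictions of Bounded Length.}
Apart from its digits, a parameter has an order of magnitude, which conveys the scale of the agent's load. For the usual objectives this too can be dropped.

\begin{theorem}[Informal]
For maximizing any well-behaved objective, and for minimizing any monotone norm, a prediction of $O(\log\frac1\e\cdot\log\frac m\e)$ bits per agent suffices, with no other information about the instance.
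\end{theorem}

\noindent{\bf Tightness.}
The product of two logarithms is inherent.

\begin{theorem}[Informal]
For \minmax{} and for \maxmin, a ratio of $1\pm\e$ requires
\[
\Omega\left(\log\frac1\e\cdot\left(\log m+\frac{\log(1/\e)}{\log\log(1/\e)}\right)\right)
\]
bits per agent, even for randomized algorithms that are told the optimal loads.
\end{theorem}

Thus $\Theta(\log\frac1\e\cdot\log m)$ bits per agent are necessary and sufficient for small $\e\ge m^{-O(1)}$.

\smallskip\noindent{\bf Resilience to the Arrival Order.}
The parameters above may depend on the order of the items, whereas those of~\cite{CP23} do not. We recover this property at a polylogarithmic price.

\begin{theorem}[Informal]
With $O(\log^3\frac m\e)$ bits of precision, a single parameter vector gives the guarantee of Theorem~\ref{thm:informal} for all arrival orders of the items.
\end{theorem}

\begin{remark}
The fractional rule of~\cite{CP23} is also fast, tolerates noisy parameters, and can be learned from samples when items are small. We do not claim these properties. For deterministic \maxmin{} allocation of indivisible items, tolerance to noise in their sense is impossible (Remark~\ref{rem:noise}).
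\end{remark}

\subsection{Our Techniques}

Dual variables identify points on the boundary of a convex set of load vectors. The best integral allocation may lie deep inside that set, so we use a counting argument in their place.

Suppose first that there are few items and few possible weights. Call an allocation \emph{canonical} if it is lexicographically first among those with the same loads. Consider $k$ items, with two options singled out for each. If every one of the $2^k$ ways to choose occurs in a canonical allocation of some instance, then the $2^k$ sums are distinct, which forces $k$ to be small. Hence there are few such \emph{shattered} sets. Our algorithm holds an integer that is at most the number of sets shattered by the possible futures. When an item arrives, it divides this range of integers among the options and takes the option that contains its integer. So the range of the parameter is split, and the item stays whole.

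For general instances, this argument is applied only to \emph{corrections} of a simpler rule. Regularized prices and greedy rounding dispose of the tiny items. A second price vector gives each remaining item a default option, and some good allocation departs from the defaults only $O(m/\e)$ times. An average agent is therefore involved in $O(1/\e)$ corrections, and a resolution polynomial in $\e$ suffices for it. This is why one of the two logarithms is free of $m$, as the matching lower bound requires.

Several tools are borrowed. Counting shattered sets is Pajor's proof of the Sauer--Shelah lemma~\cite{Paj85}. Alon {\em et al.}~\cite{AHHM21} used this count as a potential for partial concept classes, and Section~\ref{sec:exact} adapts their idea, with Natarajan's notion of shattering~\cite{Nat89} and arithmetic coding. The exchange of two choices with equal sums is in the spirit of Eisenbrand and Shmonin~\cite{ES06}. Prices obtained from convex programs appear in~\cite{AZM18,CP25}, and perturbed LP prices in~\cite{DH09,AWY14}. We round as Beck and Fiala do~\cite{BF81}.

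\subsection{Related Work}

Proportional allocation with one weight per agent was studied for matching by Agrawal {\em et al.}~\cite{AZM18}, and its learnability by Lavastida {\em et al.}~\cite{LMRX21}. In the advice model, Renault {\em et al.}~\cite{RRS13} obtain near-optimal schedules on identical machines with $O(\frac1\e\log\frac1\e)$ bits \emph{per job}. Miyazaki~\cite{Miy14} shows that optimal online matching needs $\log m!$ bits, and our first lower bound layers copies of that construction. Recently, Chowdhury~\cite{Cho26} studied the advice complexity of AdWords, and Berlin {\em et al.}~\cite{BEF26} studied online fair division when each agent's maximin share is given as advice.

\smallskip\noindent{\bf Organization.}
Section~\ref{sec:prelim} states the results formally. Section~\ref{sec:exact} gives the counting argument, Section~\ref{sec:additive} turns it into an additive approximation, and Section~\ref{sec:general} proves the main theorem. Sections~\ref{sec:scale} and~\ref{sec:order} deal with magnitudes and arrival orders, and Section~\ref{sec:lower} proves the lower bounds.

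\section{Preliminaries and Results}\label{sec:prelim}

\subsection{Problem Definition}

There are $m\ge2$ agents. Item $j$ is a finite nonempty set $A_j\subset\R^m_{\ge0}$ of \emph{options}. When it arrives, the algorithm irrevocably picks one option $o_j\in A_j$. The number of items is not known in advance. The sequence $(o_j)$ is an \emph{allocation}, and $\ell=\sum_j o_j$ is its load vector. A vector is \emph{feasible} if it is the load vector of some allocation.

An instance has \emph{width} $r\in[m]$ if each option has at most $r$ nonzero entries. We write $p_{i,j}=\max_{a\in A_j}a_i$. In an \emph{assignment instance}, $A_j=\{p_{i,j}e_i: i\in S_j\}$, where $e_i$ is a unit vector and $S_j$ is the set of agents allowed to take item $j$. Assignment instances have width $1$, and those with $S_j=[m]$ are the instances of~\cite{CP23} with indivisible items.

Objectives are functions $f:\R^m_{\ge0}\to\R_{\ge0}$. A well-behaved function defined only on positive vectors extends to this domain by $f(\ell)=\inf_{\delta>0}f(\ell+\delta\mathbf 1)$. Logarithms are in base $2$, and powers of two may have negative exponents.

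\subsection{Parameters and Main Theorems}

A \emph{parameter of precision $b$} is a number $w_i=s_i(1+u_i2^{-b})$, where the \emph{magnitude} $s_i$ is a power of two and $0\le u_i<2^b$ is an integer. A parameter vector is thus the same as $m$ magnitudes and a string of $mb$ bits. Our algorithms depend on $m$, $r$ and $\e\in(0,\frac12]$, and all hidden constants are absolute.

\begin{theorem}\label{thm:main}
There are deterministic online algorithms $\mathcal A_{\min}$ and $\mathcal A_{\max}$, using one parameter per agent of precision
\[
b=O\left(r\log\frac r\e\cdot\log\frac m\e\right),
\]
with the following property. For every instance of width $r$ and every feasible $\ell^*$, some parameter vector makes $\mathcal A_{\min}$ produce loads $\ell\le(1+\e)\ell^*$, and some parameter vector makes $\mathcal A_{\max}$ produce loads $\ell\ge(1-\e)\ell^*$.
\end{theorem}

Taking $\ell^*$ optimal for a well-behaved $f$ gives Theorem~\ref{thm:informal}. The magnitudes that we use are simply the loads of a near-optimal allocation, rounded down to powers of two.

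\smallskip\noindent{\bf Divisible Items.}
Given an assignment instance with divisible items, cut each item into $P=\lceil m/\e\rceil$ equal pieces. Any fractional allocation $x$ satisfies
\[
\sum_i\lceil(1-\e)x_{i,j}P\rceil\le P\le\sum_i\lfloor(1+\e)x_{i,j}P\rfloor .
\]
So the pieces can be allocated to give every agent at least $1-\e$ times its load in $x$. They can also be allocated to give every agent at most $1+\e$ times that load. Hence Theorem~\ref{thm:main} implies Theorem~1.1 of~\cite{CP23}.

\smallskip\noindent{\bf Further Results.}
The other three results read as follows.

\begin{theorem}\label{thm:scale}
Let $f$ be well-behaved. A deterministic online algorithm that receives only a string of $O(mr\log\frac r\e\log\frac m\e)$ bits achieves
\begin{itemize}
\item[(a)] ratio $1-\e$ for maximizing $f$ on assignment instances (where $r=1$);
\item[(b)] ratio $1+\e$ for minimizing $f$ on instances of width $r$, if $f$ is subadditive.
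\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:order}
With precision $O(r^2\log^3\frac m\e)$, Theorem~\ref{thm:main} holds with parameter vectors that work for all arrival orders simultaneously.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $\e$ be below an absolute constant, and put $\lambda=\log\frac1\e$. A randomized online algorithm with expected ratio $1+\e$ for \minmax, or $1-\e$ for \maxmin, on assignment instances needs $\Omega(m\lambda(\log m+\lambda/\log\lambda))$ bits. This holds even if it is also given the optimal load vector.
\end{theorem}

\noindent{\bf Conventions.}
In proving upper bounds we assume $\e\le1/20$ and allow an error of $O(\e)$; rescaling $\e$ gives the stated results. We put
\[
L=\log(m/\e),\qquad V=256m^4/\e .
\]
When we replace options by their images under some map, choosing an image means choosing any of its preimages. If an algorithm's rules specify no choice, it takes an arbitrary option.

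\section{Exact Allocation for Discrete Instances}\label{sec:exact}

Let $\cO$ be a finite set of real vectors. Call $k$ pairs of elements of $\cO$ \emph{independent} if the $2^k$ ways of picking one vector from each pair have distinct sums. Let $d(\cO)$ be the largest $k$ for which there are $k$ independent pairs. It is finite, since the number of sums of $k$ elements of $\cO$ is polynomial in $k$.

\begin{theorem}\label{thm:exact}
Fix $n$ and $\cO$. There is a deterministic online algorithm with the following property. For all nonempty $A_1,\dots,A_n\subseteq\cO$ and every feasible $\ell^*$, some positive integer $w\le(n|\cO|^2+1)^{d(\cO)}$ given to the algorithm makes it produce exactly $\ell^*$.
\end{theorem}

Fix a total order on $\cO$. A \emph{record} is a sequence $((A_1,o_1),\dots,(A_n,o_n))$ with $o_j\in A_j\subseteq\cO$. It is \emph{canonical} if $(o_j)$ is lexicographically first among the allocations of $A_1,\dots,A_n$ with the same sum. Let $\cH_0$ be the set of all canonical records, over all instances.

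A \emph{comparison} is a pair $(j,\{a,a'\})$, where $j\in[n]$ and $a\neq a'$ lie in $\cO$. A \emph{test} is a set of comparisons with distinct indices $j$. An \emph{answer} to a test picks one of the two options in each comparison. A record \emph{gives} this answer if, for each comparison $(j,\{a,a'\})$ of the test, both $a$ and $a'$ lie in $A_j$ and $o_j$ is the picked option. A set $\cH$ of records \emph{shatters} a test if every answer is given by some record of $\cH$.

Let $\Psi(\cH)$ be the number of tests that $\cH$ shatters. The empty test counts, so $\Psi(\cH)\ge1$ exactly when $\cH$ is nonempty.

\begin{lemma}\label{lem:few}
$\Psi(\cH_0)\le(n|\cO|^2+1)^{d(\cO)}$.
\end{lemma}
\begin{proof}
Suppose that $\cH_0$ shatters a test and that two different answers to it have the same sum. Take a canonical record that gives the lexicographically later answer. At the indices of the test, replace its options by those of the earlier answer. The new options are available, the sum is unchanged, and the allocation becomes lexicographically smaller. This is a contradiction.

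So the pairs in a shattered test are independent, and there are at most $d(\cO)$ of them. The total number of comparisons is at most $n|\cO|^2$, and the bound follows.
\end{proof}

\begin{lemma}\label{lem:split}
Fix a set $\cH$ of records, an index $j$ and a set $A\subseteq\cO$. For $a\in A$, let $\cH^a$ consist of the records in $\cH$ whose $j$th entry is $(A,a)$. Then $\sum_{a\in A}\Psi(\cH^a)\le\Psi(\cH)$.
\end{lemma}
\begin{proof}
Let $U$ be a test shattered by $\cH^a$ for exactly $k\ge1$ options $a$, so that it contributes $k$ to the left side. No comparison in $U$ has index $j$, because $o_j$ is constant on each $\cH^a$. The set $\cH$ shatters $U$. It also shatters $U\cup\{(j,\{a,a'\})\}$ for each pair $a,a'$ of the $k$ options. This gives $1+\binom k2\ge k$ tests. Each of them determines $U$, by deleting the comparison with index $j$ if there is one, so no test is counted twice.
\end{proof}

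\begin{proof}[Proof of Theorem~\ref{thm:exact}]
The algorithm starts with $\cH=\cH_0$ and the given $w$. On seeing $A_j$, it proceeds as follows.
\begin{enumerate}
\item Form the sets $\cH^a$ of Lemma~\ref{lem:split}, for index $j$ and $A=A_j$.
\item Starting at $1$, lay out consecutive intervals of integers of lengths $\Psi(\cH^a)$, in the order of $a\in A_j$.
\item Pick the option $a$ whose interval contains $w$. Replace $w$ by its rank in that interval, and $\cH$ by $\cH^a$.
\end{enumerate}
Take the canonical record $((A_j,o_j))_j$ of the instance with sum $\ell^*$. Let $\cH_j$ be the set of canonical records that agree with it in the first $j$ entries. Define, backwards,
\[
w^{(n)}=1,\qquad w^{(j-1)}=w^{(j)}+\sum_{a\in A_j,\ a<o_j}\Psi(\cH_{j-1}^a).
\]
We have $w^{(n)}\le\Psi(\cH_n)$. Since $\cH_j=\cH_{j-1}^{o_j}$, Lemma~\ref{lem:split} gives $1\le w^{(j)}\le\Psi(\cH_j)$ for all $j$ by downward induction. From the state $(\cH_{j-1},w^{(j-1)})$, the algorithm therefore picks $o_j$ and moves to $(\cH_j,w^{(j)})$. So $w=w^{(0)}$ works, and Lemma~\ref{lem:few} bounds it.
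\end{proof}

\section{Additive Approximation for Normalized Instances}\label{sec:additive}

Let $M_j=\max_{a\in A_j}\|a\|_2$. An instance of width $r$, together with a \emph{target} allocation $(o_j^*)$, is \emph{normalized} if all entries of all options lie in $[0,2]$, all target loads are at most $3$, and $\sum_jM_j\le V$. The number of items is unrestricted.

\begin{theorem}\label{thm:additive}
There is a deterministic online algorithm that, on every normalized instance and with a suitable string of $O(mrL\log\frac r\e)$ bits, brings every load within $7\e$ of its target.
\end{theorem}

We state three lemmas, deduce the theorem, and then prove the lemmas. Call item $j$ \emph{tiny} if $M_j\le\e^2/V$.

\begin{lemma}\label{lem:tiny}
With a string of $O(mL)$ bits, the tiny items can be allocated online so that their contribution to each load is within $3\e$ of their contribution in the target. The same string works for every arrival order.
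\end{lemma}

There are $n\le V^2/\e^2$ other items. Number them $1,\dots,n$ in order of arrival, and write $n$ in the string. Let $N=\lceil V^2/\e^3\rceil$, and round all entries of their options down to multiples of $1/N$. We call the result the \emph{rounded instance}. Its options lie in a fixed set $\cO$ with $|\cO|\le(2mN+1)^r$, so $\log|\cO|=O(rL)$. In any allocation, rounding lowers each load by an amount in $[0,\e]$.

\begin{lemma}\label{lem:default}
With a string of $O(mrL)$ bits, an online algorithm can compute \emph{default} options $\bar o_j\in A_j$ for the rounded instance with the following property. Some allocation $(o_j')$ has all loads within $2\e$ of the rounded target loads, and has $o_j'\ne\bar o_j$ for at most $4mr/\e$ items.
\end{lemma}

\begin{lemma}\label{lem:correct}
With $O(mrL\log\frac r\e)$ further bits, the rounded instance can be allocated online so that all loads are within $\e$ of those of $(o_j')$.
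\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:additive}]
Use Lemma~\ref{lem:tiny} on the tiny items, and Lemmas~\ref{lem:default} and~\ref{lem:correct} on the rest. The three lemmas contribute errors of $3\e$, $2\e$ and $\e$, and the rounding of entries contributes another $\e$.
\end{proof}

\subsection{Tiny Items: Proof of Lemma~\ref{lem:tiny}}

Here norms are Euclidean, and sums range over the tiny items with $M_j>0$. Let $t=\sum_jo_j^*$. Choose points $z_j\in\operatorname{conv}A_j$ that minimize
\[
\sum_j\frac{\|z_j\|^2}{M_j}+\frac V{\e^2}\Big\|t-\sum_jz_j\Big\|^2 .
\]
The choice $z_j=o_j^*$ has value at most $V$, so $\|t-\sum_jz_j\|\le\e$. Put $y=\frac V{\e^2}(t-\sum_jz_j)$, so that $\|y\|\le V/\e$. First-order optimality gives $\langle z_j-M_jy,\,z-z_j\rangle\ge0$ for all $z\in\operatorname{conv}A_j$. In other words, $z_j$ is the projection of $M_jy$ onto $\operatorname{conv}A_j$.

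The string describes a vector $\tilde y$ with $\|\tilde y-y\|\le\e/V$. This takes $O(mL)$ bits and does not involve the order. The algorithm computes the projection $\tilde z_j$ of $M_j\tilde y$ onto $\operatorname{conv}A_j$. Projection is $1$-Lipschitz, so $\sum_j\|\tilde z_j-z_j\|\le\e$.

The algorithm maintains the sum $\Delta$ of $o_k-\tilde z_k$ over the earlier tiny items, and picks $o_j\in A_j$ to minimize $\|\Delta+o_j-\tilde z_j\|$. A random option $a$ with mean $\tilde z_j$ satisfies
\[
\mathbb E\|\Delta+a-\tilde z_j\|^2\le\|\Delta\|^2+M_j^2 ,
\]
and the greedy choice is at least as good. At the end, $\|\Delta\|^2\le\sum_jM_j^2\le\e^2$. The three errors add up to at most $3\e$. \qed

\subsection{Default Options: Proof of Lemma~\ref{lem:default}}

Call an option \emph{light} if all its entries are at most $\e/r$. Fix real numbers $c(j,a)$, for $j\in[N]$ and $a\in\cO$, that are linearly independent over $\mathbb Q$. Given $y\in\R^m$, the \emph{score} of option $a$ for item $j$ is $c(j,a)+\langle y,a\rangle$. Let $\bar o_j$ be the first light option of highest score in $A_j$, or the first option of $A_j$ if none is light.

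This rule depends on $y$ only through the signs of $h\le N|\cO|^2$ differences of scores. These are affine functions of $y$ that do not depend on the instance. An arrangement of $h$ hyperplanes in $\R^m$ has at most $\sum_{k\le m}2^k\binom hk\le(2h+1)^m$ faces. So $O(mrL)$ bits specify the rule.

\smallskip\noindent{\bf The choice of $y$.}
Let $J$ be the set of items whose target option is light. The target loads sum to at most $3m$, so at most $3mr/\e$ items lie outside $J$. For those items put $o_j'=o_j^*$. Consider the following linear program, which has a variable for each $j\in J$ and each light $a\in A_j$:
\[
\max\sum_{j,a}c(j,a)x_{j,a}\quad\text{subject to}\quad x\ge0,\qquad\sum_ax_{j,a}=1\ \ (j\in J),\qquad\sum_{j,a}x_{j,a}\,a=\sum_{j\in J}o_j^* .
\]
It is feasible and bounded. Let $x$ be optimal. By duality, there are multipliers $y$ for the last $m$ equations such that $x_{j,a}>0$ only if $a$ has the highest score among the light options of item $j$.

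At most $m$ items have two light options $a_j\ne a_j'$ of highest score. Otherwise the rational vectors $a_j-a_j'$ would satisfy a nontrivial rational relation $\sum_j\gamma_j(a_j-a_j')=0$. Equality of scores would then give $\sum_j\gamma_j(c(j,a_j)-c(j,a_j'))=0$, against the choice of $c$. Hence $x_{j,\bar o_j}=1$ for all but $m$ items of $J$.

\smallskip\noindent{\bf Rounding.}
We make $x$ integral without changing its integral variables. Suppose that $F>0$ variables lie strictly between $0$ and $1$. They belong to at most $F/2$ items. Call an agent \emph{crowded} if more than $2r$ of these variables have a nonzero coefficient in its load. Each variable affects at most $r$ agents, so fewer than $F/2$ agents are crowded.

The equations of these items and of the crowded agents thus number fewer than $F$. We can move the $F$ variables along a line that preserves these equations until one of them becomes integral, and repeat. An agent's load is unchanged while it is crowded. Afterwards it changes by at most $2r\cdot\e/r=2\e$ in total.

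The final $x$ defines $o_j'$ on $J$. The number of items with $o_j'\ne\bar o_j$ is at most $m+3mr/\e\le4mr/\e$. \qed

\subsection{Correcting the Defaults: Proof of Lemma~\ref{lem:correct}}

Let $n_i$ be one plus the number of items $j$ with $o'_{j,i}\ne\bar o_{j,i}$. Two options differ in at most $2r$ coordinates, so
\begin{equation}\label{eq:ni}
\sum_in_i\le m+2r\cdot4mr/\e\le9mr^2/\e .
\end{equation}
The string lists the $n_i$ in $O(mL)$ bits. Map each option $a\in A_j$ to a vector $\phi_j(a)\in\Z^{2m}$ with two coordinates for each agent $i$, namely
\[
\left\lfloor(a_i-\bar o_{j,i})\,n_i/\e\right\rfloor\qquad\text{and}\qquad\mathbf 1[a_i\ne\bar o_{j,i}].
\]
This map can be computed online.

It suffices to find an allocation with $\sum_j\phi_j(o_j)=\sum_j\phi_j(o_j')$. Indeed, both allocations then differ from the defaults at agent $i$ in exactly $n_i-1$ items, and in each of these items the floor loses less than $\e/n_i$. Let $v_i$ be the common sum of the first coordinates for agent $i$. Then both loads of agent $i$ lie in the interval $\sum_j\bar o_{j,i}+\e v_i/n_i+[0,\e]$.

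Let $\cO'$ be the set of vectors in $\Z^{2m}$ in which at most $2r$ agents have a nonzero coordinate, the first coordinate of agent $i$ has absolute value at most $3n_i/\e$, and the second lies in $\{0,1\}$. It contains every $\phi_j(a)$, and $\log|\cO'|=O(rL)$.

Take $k$ independent pairs in $\cO'$, and let $k_i$ be the number of pairs in which agent $i$ has a nonzero coordinate. Then $\sum_ik_i\le4rk$. Over the $2^k$ sums, the two coordinates of agent $i$ take at most $6(k_i+1)^2n_i/\e$ values. By~\eqref{eq:ni} and the AM--GM inequality,
\[
2^k\le\prod_i\frac{6(k_i+1)^2n_i}\e\le\left(\frac{54r^2}{\e^2}\left(\frac{4rk}m+1\right)^2\right)^m .
\]
Taking $m$th roots gives $k/m=O(\log\frac r\e)$. So $d(\cO')=O(m\log\frac r\e)$, and Theorem~\ref{thm:exact} reaches the required sum with $O(m\log\frac r\e)\cdot O(rL)$ bits. \qed

\section{Generalization to Well-Behaved Objectives}\label{sec:general}

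We now prove Theorem~\ref{thm:main} by normalizing an arbitrary instance. Let $(o_j^*)$ be an allocation with loads $\ell^*$. One bit per agent flags the agents with $\ell_i^*=0$, and their magnitudes are not used. For minimization, we delete all options that load a flagged agent. For maximization, we set the flagged coordinates to zero. Flagged agents are ignored from now on.

\smallskip\noindent{\bf Minimization.}
The next lemma allows some freedom in the magnitudes, which we use in Section~\ref{sec:scale}.

\begin{lemma}\label{lem:min}
Given numbers $s_i>0$ with $\ell_i^*\le2s_i$ and a suitable string of $O(mrL\log\frac r\e)$ bits, a deterministic online algorithm achieves $\ell_i\le\ell_i^*+8\e s_i$ for all $i$.
\end{lemma}
\begin{proof}
Divide coordinate $i$ by $s_i$, and delete the options that have an entry above $2$. All $o_j^*$ survive, and $\sum_j\|o_j^*\|_1\le2m$. Let $\mu_j$ be the least $\ell_1$-norm of a surviving option of item $j$. Delete also the options with $\|a\|_1>2m\mu_j/\e$. Now $\sum_jM_j\le(2m/\e)\sum_j\mu_j\le4m^2/\e\le V$.

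If $o_j^*$ was deleted, replace it in the target by an option of norm $\mu_j<\frac\e{2m}\|o_j^*\|_1$. Together these replacements add at most $\e$ to any load. The instance is now normalized, and Theorem~\ref{thm:additive} adds at most $7\e$ more.
\end{proof}

\noindent{\bf Maximization.}
The obstacle here is an agent whose total value for the items is far above its target. We show that the targets of such agents can be raised at little cost to the others. Let
\[
g_i(s)=\sum_j\min(p_{i,j}/s,\,1),\qquad K=64m^3/\e .
\]
The function $g_i$ is continuous and nonincreasing on $s>0$, and tends to $0$.

\begin{lemma}\label{lem:rich}
Some allocation has loads $\ell'\ge(1-\e)\ell^*$ that satisfy $g_i(\ell_i')\le2K$ for all $i$.
\end{lemma}
\begin{proof}
Call agent $i$ \emph{rich} if $g_i(\ell_i^*)>K$, and in that case choose $\theta_i>\ell_i^*$ with $g_i(\theta_i)=K$. Let $\beta=\e/(4m^2)$. Independently for each item, reserve it for at most one agent, each agent having probability $\beta$. An item reserved for $i$ uses an option with $a_i=p_{i,j}$. The other items keep $o_j^*$.

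In expectation, the reserved items carry at most $m\beta\ell_i^*$ of the load $\ell_i^*$. By Markov's inequality, they carry more than $\e\ell_i^*$ with probability at most $1/(4m)$. For rich $i$, let $Z_i$ be the sum of $\min(p_{i,j}/\theta_i,1)$ over the items reserved for $i$. It has mean $\beta K=16m$ and variance at most $16m$. By Chebyshev's inequality, $Z_i<8m$ with probability at most $1/(4m)$.

Fix an outcome in which none of these events occurs. Then $\ell'\ge(1-\e)\ell^*$. A rich agent has $\ell_i'\ge\theta_iZ_i\ge\theta_i$, so $g_i(\ell_i')\le K$. Any other agent has $g_i(\ell_i')\le g_i(\ell_i^*/2)\le2g_i(\ell_i^*)\le2K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For minimization, let $s_i$ be the power of two with $s_i\le\ell_i^*<2s_i$. Lemma~\ref{lem:min} gives $\ell\le(1+8\e)\ell^*$.

For maximization, use the allocation of Lemma~\ref{lem:rich} as the target, and let $s_i$ be the power of two with $s_i\le\ell_i'<2s_i$. Replace every entry $a_i$ by $\min(a_i/s_i,2)$. No target option is truncated, so the target loads become $\ell_i'/s_i<2$. Moreover,
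\begin{equation}\label{eq:total}
\sum_j\min(p_{i,j}/s_i,\,2)=2g_i(2s_i)\le2g_i(\ell_i')\le4K .
\end{equation}
Summing over $i$ gives $\sum_jM_j\le4mK=V$, so the instance is normalized. Truncation only understates loads, so Theorem~\ref{thm:additive} gives $\ell_i\ge\ell_i'-7\e s_i\ge(1-8\e)\ell_i^*$.

In both cases, the $s_i$ are the magnitudes of the parameters, and the string is divided evenly among their digits.
\end{proof}

\section{Removing the Magnitudes}\label{sec:scale}

\subsection{Maximization: Proof of Theorem~\ref{thm:scale}(a)}

Let $\ell^*$ be optimal, and keep the target, $\ell'$ and $s_i$ from the last proof. The algorithm will infer each $s_i$ from the input. It must also prevent agents whose scales are still unknown from harming the others. Time $t$ is the moment when item $t$ has just been revealed.

\smallskip\noindent{\bf Inferring a scale.}
A power of two $s$ is \emph{live} for agent $i$ at time $t$ if
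\[
\sum_{j\le t:\ p_{i,j}\le2s}p_{i,j}\ge\e s\qquad\text{and}\qquad\sum_{j\le t}\min(p_{i,j}/s,\,2)\le4K .
\]
Both sums grow with $t$, so each $s$ is live during an interval of time. The true scale $s_i$ always satisfies the second condition, by~\eqref{eq:total}. It eventually satisfies the first, because the items of agent $i$ in the target have weights below $2s_i$ and total weight at least $s_i$. So $s_i$ is live from some time $t_i$ until the end. The items before $t_i$ contribute less than $\e s_i$ to $\ell_i'$.

Few scales are live at once. The first condition bounds the live scales from below; let $\sigma$ be the least one. Divide the first condition by $s$ and sum over the live $s$. Their number, multiplied by $\e$, is at most
\[
\sum_{j\le t}\ \sum_{s\ge\max(\sigma,\,p_{i,j}/2)}\frac{p_{i,j}}s\le2\sum_{j\le t}\min(p_{i,j}/\sigma,\,2)\le8K ,
\]
where $s$ ranges over powers of two. When a scale becomes live for $i$, the algorithm gives it the least positive integer \emph{color} not held by another scale live for $i$. All colors are at most $8K/\e$. The string specifies the color of $s_i$ in $O(L)$ bits. The algorithm's \emph{guess} for $s_i$ is the live scale of that color, or $1$ if there is none. The guess is correct from time $t_i$ on.

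\smallskip\noindent{\bf Deciding which guesses to trust.}
Let $I'$ be the instance in which item $j$ has weight $\min(p_{i,j}/s_i,2)$ for agent $i$ if $j\ge t_i$, and weight $0$ otherwise. With the same target, $I'$ is normalized, and its target loads are at least $\ell_i'/s_i-\e$. Our string includes the string of Theorem~\ref{thm:additive} for $I'$.

The string also numbers the agents so that $t_1\le t_2\le\cdots$. Define
\[
C_k(t)=\sum_{i<k}\ \sum_{j<t}\min(p_{i,j}/s_i,\,2)\le V ,
\]
and let the string list the values $c_k$ obtained by rounding $C_k(t_k)$ down to a multiple of $\e/m$. The numbering and these values take $O(mL)$ bits.

At time $t$, the algorithm evaluates $C_1(t),C_2(t),\dots$ using its current guesses. It \emph{trusts} the agents in this order, and stops at the first $k$ whose value is below $c_k$. It then rebuilds the first $t$ items of $I'$. For a trusted agent it uses the guessed scale and the time at which that scale became live, and for the other agents it uses weight $0$. It runs the algorithm of Theorem~\ref{thm:additive} from scratch on these items and copies the last decision.

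Suppose that exactly $k$ agents have $t_i\le t$. Their guesses are correct, so $C_1(t),\dots,C_{k+1}(t)$ are evaluated correctly. Each $C_i$ is nondecreasing, so agents $1,\dots,k$ are trusted. Call $t$ \emph{bad} if agent $k+1$ exists and is also trusted. If $t$ is not bad, the reconstruction is exact, and the algorithm decides as it would on $I'$.

Fix $k$, and let $t$ be the first bad time with this $k$, if any. All bad times with this $k$ lie in $[t,t_{k+1})$, and
\[
C_{k+1}(t)\ge c_{k+1}>C_{k+1}(t_{k+1})-\e/m .
\]
So in $I'$ the items of $[t,t_{k+1})$ are worth less than $\e/m$ to each of the first $k$ agents. They are worth nothing to the others. Summing over $k<m$, the bad times cost any agent at most $\e$ in $I'$. Therefore
\[
\ell_i\ge s_i\left(\ell_i'/s_i-\e-7\e-\e\right)\ge(1-10\e)\ell_i^* .
\]
This proves part (a). \qed

\subsection{Minimization: Proof of Theorem~\ref{thm:scale}(b)}

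Here one common scale suffices, and we find it by guessing and restarting, much as in~\cite{AH13}. By monotonicity and subadditivity, coordinates with $f(e_i)=0$ do not affect $f$, so we set them to zero. Rescale the others so that $f(e_i)=1$. Then $\|\ell\|_\infty\le f(\ell)\le\|\ell\|_1$.

Let $T=f(\ell^*)$ be the optimum, and let $\Lambda_t=\sum_{j\le t}\min_{a\in A_j}\|a\|_1$. The final value $\Lambda$ of this sum satisfies $T\le\Lambda\le mT$. While $\Lambda_t=0$, the algorithm picks the zero option, so we may assume $T>0$.

Let $S$ be the least power of two with $S\ge\Lambda$, so that $T\le S<2mT$. Let $s_i$ be $\max(\ell_i^*,T/m)$ rounded down to a power of two, and let $R=\lceil\log(12m^2/\e)\rceil$. The string gives $(\log S)\bmod R$ and the ratios $s_i/S\in[1/(4m^2),1]$. At time $t$ the algorithm can compute the least number $\hat S\ge\Lambda_t$ of the form $S2^{kR}$ with $k\in\Z$. A \emph{phase} is a maximal interval on which $\hat S$ is constant. In the last phase, $\hat S=S$.

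In each phase, restart the algorithm of Lemma~\ref{lem:min} with the scales $(s_i/S)\hat S$. Always use the string that is correct for the items of the last phase, with the optimum restricted to these items as the target. If a decision would raise the $\ell_1$-norm of the phase's load above $2m\hat S$, use options of least $\ell_1$-norm for that item and for the rest of the phase.

Without this safeguard, the load of the last phase is at most $(1+8\e)\ell^*+(8\e T/m)\mathbf 1$. Its $f$-value is at most $(1+16\e)T\le2T$, so its $\ell_1$-norm is at most $2mS$. The safeguard is therefore not triggered in the last phase. An earlier phase has a load of $\ell_1$-norm at most $2m\hat S+\hat S\le3m\hat S$. Together, the earlier phases contribute at most $6mS2^{-R}\le\e T$. By subadditivity, the cost is at most $(1+17\e)T$. \qed

\begin{remark}
Part (b) fails for general well-behaved objectives. Let $f=\sqrt{\ell_1\ell_2}$ and let $B$ be large. Item $j\in[n]$ has weights $(B^j,B^{-j})$. Then, for some $k\in[n]$, an item of weight $B^k$ is forced on agent~1 and an item of weight $B^{-k}$ on agent~2. The optimum is at most $3$. Giving an item $j>k$ to agent~1, or an item $j<k$ to agent~2, costs at least $\sqrt B$. A fixed allocation of the first $n$ items avoids this for at most two values of $k$. So a deterministic algorithm with a bounded ratio needs $\log(n/2)$ bits.
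\end{remark}

\section{Resilience to the Arrival Order}\label{sec:order}

The reductions of Section~\ref{sec:general} and Lemma~\ref{lem:tiny} do not depend on the arrival order. Theorem~\ref{thm:order} therefore follows when Lemmas~\ref{lem:default} and~\ref{lem:correct} are replaced by the next lemma. Its proof combines leave-one-out prediction~\cite{HLW94} with boosting~\cite{Fre95}, as does the compression scheme of~\cite{AHHM21}.

\begin{lemma}
With one string of $O(mr^2L^3)$ bits, a deterministic online algorithm reaches the target loads of the rounded instance exactly, in every arrival order.
\end{lemma}
\begin{proof}
We first give the items short names. Read each set $A_j\subseteq\cO$ as an integer below $2^{|\cO|}$. The product of the nonzero pairwise differences of these integers has fewer than $N^2|\cO|$ prime factors. So one of the first $N^2|\cO|$ primes gives distinct residues to distinct sets. This prime has $O(rL)$ bits and is written in the string. The \emph{name} of an item is its residue, together with the number of identical items that arrived before it. The resulting set of named items is the same for every order.

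Index the items by their names $\nu$, in sorted order, and let $(o_\nu)$ be the canonical allocation with the target loads. Let $Q$ be the set of comparisons $(\nu,\{o_\nu,a\})$ with $a\in A_\nu\setminus\{o_\nu\}$. The \emph{label} of such a comparison is $o_\nu$. A labeled comparison takes $O(rL)$ bits. We may assume that $Q$ is nonempty.

For a test $U$, let $\cC(U)$ be the set of answers that are lexicographically first among the answers with the same sum. If $U\subseteq Q$, then its labels form a member of $\cC(U)$, by the exchange in Lemma~\ref{lem:few}. Counting sums, we also have $|\cC(U)|\le2^d$ in this case, where $d=\lceil m\log(2N^2+1)\rceil=O(mL)$.

A list of $4d-1$ labeled members of $Q$ defines the following predictor. Let $u$ be a comparison with name $\nu$. If $\nu$ occurs in the list, return its label there. Otherwise, let $U$ consist of $u$ and those listed comparisons whose names occur exactly once. Among the answers in $\cC(U)$ that agree with the labels at all names before $\nu$, return the more frequent choice at $u$, breaking ties by the order on $\cO$.

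Take any list of $4d$ members of $Q$, and predict each entry from the others. Entries with a repeated name are predicted correctly. All other entries lead to the same test $U$. Go through them in the order of their names. Each error at least halves the number of answers in $\cC(U)$ that agree with the labels so far, and this number stays positive. So there are at most $d$ errors.

Now draw the $4d$ entries independently from any distribution on $Q$. By symmetry, the last one is mispredicted with probability at most $1/4$. Hence some predictor has error at most $1/4$ under that distribution. By the minimax theorem, there is a distribution on predictors that errs on each member of $Q$ with probability at most $1/4$. By Hoeffding's inequality, $k$ independent predictors from it fail to give the correct label a strict majority with probability at most $e^{-k/8}$. So some $k=O(1+\log|Q|)=O(rL)$ predictors have a correct strict majority on all of $Q$.

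The string lists these predictors, in $O(rL)\cdot O(mL)\cdot O(rL)$ bits. For each item, the algorithm picks an option that wins a strict majority against each other option. The option $o_\nu$ does so, and therefore no other option does.
\end{proof}

\section{Lower Bounds on the Precision}\label{sec:lower}

We prove Theorem~\ref{thm:lower} with two families of instances. In both, an item has the same integer weight for all agents allowed to take it, and the weights sum to $mT$. Here $T\le1/(4\e)$ is an integer common to the family. Every instance has a \emph{perfect} allocation, in which all loads equal $T$. So the optimal load vector reveals nothing.

An imperfect allocation has a load of at least $T+1$ and a load of at most $T-1$. An algorithm with expected ratio $1\pm\e$ must therefore be perfect with probability at least $1/2$ on every instance. Suppose that every deterministic algorithm without a prediction is perfect on at most $Z$ members of a family $\cF$. Summing over strings and averaging over coins, the number of strings is at least $|\cF|/(2Z)$. Theorem~\ref{thm:lower} thus follows from the next two lemmas, where $\lambda=\log\frac1\e$.

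\begin{lemma}\label{lem:lb1}
There is such a family with $\log(|\cF|/Z)=\Omega(m\lambda\log m)$.
\end{lemma}
\begin{proof}
Let $D=\lfloor\lambda\rfloor-2$ and $T=2^D-1$. An instance is given by permutations $\pi_0,\dots,\pi_{D-1}$ of $[m]$. For $c=0,\dots,D-1$, batch $c$ has $m$ items of weight $2^c$. Its $t$th item is allowed on all agents except $\pi_c(1),\dots,\pi_c(t-1)$. Giving this item to $\pi_c(t)$, for all $c$ and $t$, is perfect.

No other allocation is perfect. Since $T$ is odd, each agent needs an item of weight $1$, and so it gets exactly one. Removing these items and halving shows, by induction, that each agent gets exactly one item from each batch. Going backwards through batch $c$ then forces its $t$th item onto $\pi_c(t)$.

Given two instances, take the first $(c,t)$ at which their permutations differ. The inputs agree up to and including that item, but they require different decisions on it. So $Z=1$, while $|\cF|=(m!)^D$.
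\end{proof}

\begin{remark}\label{rem:noise}
Take $D=1$ in this construction. A deterministic algorithm with fixed parameters has a positive \maxmin{} value on at most one instance. The correct parameters for one instance are within some finite factor $\eta$ of those for another, and they give value $0$ there. Hence there is no guarantee that stays positive for every multiplicative error $\eta$, such as the $1/\eta$ bound of~\cite{CP23} for divisible items.
\end{remark}

\begin{lemma}\label{lem:lb2}
There is such a family with $\log(|\cF|/Z)=\Omega(m\lambda^2/\log\lambda)$.
\end{lemma}
\begin{proof}
Let $d\ge3$, and let $q$ be a prime with $2d^3<q<4d^3$. We construct a sequence of vectors in $E_d=\mathbb F_q^d$ and mark some of its terms.

For $k=d,d-1,\dots,2$, we have a subspace $E_k$ of dimension $k$. Choose a basis $u_0,\dots,u_{k-1}$ of $E_k$ by a fixed rule. Batch $k$ consists of the vectors
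\[
v_{h,c}=2u_h-(2c-1)u_0\qquad(1\le h<k,\ \ 1\le c<d).
\]
Now choose a \emph{secret} $z\in\{0,\dots,d-1\}^{k-1}$, and mark $v_{h,c}$ if $c\le z_h$. Let $\varphi_k$ be the linear functional on $E_k$ with $\varphi_k(u_0)=1$ and $\varphi_k(u_h)=z_h$, and put $E_{k-1}=\ker\varphi_k$. Note that $\varphi_k(v_{h,c})$ is the residue of $2(z_h-c)+1$. This integer is positive for marked vectors and negative for unmarked ones, and its absolute value is below $2d$.

We claim that no other set of terms has the same sum as the marked set. Suppose that one does, and let batch $k$ be the earliest in which the two sets differ. Subtract the two sums. The earlier batches cancel, and the later ones lie in $\ker\varphi_k$. Applying $\varphi_k$ shows that $q$ divides the sum of $|2(z_h-c)+1|$ over the terms of batch $k$ on which the sets differ. This sum is positive and less than $2d^3<q$, a contradiction.

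\smallskip\noindent{\bf The case of two agents.}
There are fewer than $d^3$ vectors, all nonzero. Turn each into an item allowed on both agents, whose weight has the coordinates of the vector, taken in $\{0,\dots,q-1\}$, as its digits in base $B=d^3q$. Adding weights causes no carries. So the total weight $W$ is less than $B^d$, and the marked set is the only set of its weight, which we call $W'$.

Put $T=2B^d$, and append two items of weights $T-W'$ and $T-(W-W')$. Both exceed $T/2$, so a perfect allocation separates them. Perfect allocations therefore exist, and each gives all marked items to one agent and all unmarked items to the other.

\smallskip\noindent{\bf The general case.}
Present such instances one after another on $\lfloor m/2\rfloor$ disjoint pairs of agents, with all possible choices of secrets. If an agent is left over, force an item of weight $T$ on it. Then $\log|\cF|=\lfloor m/2\rfloor\binom d2\log d$.

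Given two instances, consider the first secret on which they differ. The inputs agree up to the end of its batch, and the marked sets differ within that batch. So a deterministic algorithm cannot be perfect on both while giving the marked items of each pair to the same agent in both. Hence $Z\le2^{\lfloor m/2\rfloor}$, and $\log(|\cF|/Z)=\Omega(md^2\log d)$. Finally, $T\le2(4d^6)^d$, so we can take $d=\Theta(\lambda/\log\lambda)$ with $T\le1/(4\e)$.
\end{proof}

\section{Conclusion and Future Directions}

One short parameter per agent suffices for near-optimal online allocation even when items cannot be split. For $\e\ge m^{-O(1)}$, we determined its length up to a constant factor. Three questions remain. For much smaller $\e$, our bounds differ by a factor of $\log\log\frac1\e$, already for two agents. We do not know whether independence of the arrival order requires additional precision. Finally, the algorithm of Section~\ref{sec:exact} enumerates all discrete instances, and it is open whether polylogarithmic precision can be combined with polynomial running time.

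\end{document}
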